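# Proper scoring rules whose Stein operators have constant spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper scoring rule induces a Stein operator at every distribution. We ask when the spectrum of this operator is the same at all distributions. On a finite sample space, this happens exactly when the scoring rule ratio statistic is asymptotically distribution-free. We prove that a smooth rule with a constant finite spectrum is a weighted sum of logarithms of factors of the likelihood. On finite sample spaces we list all such rules. They are assembled along a tree from two families, one built from log-optimal portfolios and the other from Jacobi's elliptic coordinates. We also determine the rules that satisfy the second Bartlett identity in every model, and the partitions of the likelihood ratio statistic into ratio statistics with chi-squared limits.

## 1 Introduction

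Let $S(x,p)$ be a proper scoring rule, and let $X_1,\dots,X_n$ be independent draws from a distribution $p$ on a finite set $\mathcal X$. With $\hat p_n$ the empirical distribution, the fit of $p$ is measured by the ratio statistic

$$
R_n=2\sum_{i=1}^n\{S(X_i,p)-S(X_i,\hat p_n)\}. \tag{1}
$$

For the log score, the limit of $R_n$ is chi-squared whatever $p$ may be. For other rules, the limit is a weighted sum of chi-squared variables, and the weights usually change with $p$.

Nagai and Yano (2026) attach a Stein operator $\mathcal A_p$ to each rule in a large class, and they read asymptotic efficiency from its invariant subspaces. The weights in the limit of $R_n$ are the eigenvalues of $-\mathcal A_p$. This suggests a question about their operator: *for which proper scoring rules does the spectrum of $\mathcal A_p$ not depend on $p$?*

Weighted sums of successive conditional log scores have this property, but they are not the only examples. Every positive distribution on $\{-1,0,1\}$ can be written uniquely as $p(x)=|x+u|\,|x-v|/(1+|x|)$ with $u,v\in(0,1)$. For any $\lambda_1,\lambda_2\ge0$, the rule

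$$
S(x,p)=-\lambda_1\log|x+u|-\lambda_2\log|x-v| \tag{2}
$$

is proper, and its ratio statistic converges to $\lambda_1Z_1^2+\lambda_2Z_2^2$ at every $p$, where $Z_1,Z_2$ are independent standard normal variables.

We answer the question completely for smooth rules on finite sample spaces. Theorem 1 shows, on a general sample space, that a constant finite spectrum forces the likelihood to factorize along the eigenspaces of $\mathcal A_p$. Theorem 2 classifies these factorizations on finite spaces. Among the consequences is a converse to the theory of partial likelihood: a smooth rule satisfies the second Bartlett identity in every model only if it is, up to a function of $x$, the negative logarithm of a log-optimal portfolio.

### 1.1 Related work

**Scoring rules and ratio statistics.** The weighted chi-squared limit goes back to Kent (1982). Dawid et al. (2016) state it for scoring rules and restore a chi-squared limit by rescaling the statistic. We instead determine when the limit of the unmodified statistic is already free of $p$. Dawid (2007) studies the metric defined by a scoring rule, and our eigenvalues are those of this metric relative to the Fisher metric. Koehler et al. (2023) and Qin and Risteski (2024) use the spectral gap of the operator to bound the variance of score matching. Harremoës (2017) and Polson et al. (2026) single out the log score by sufficiency and martingale requirements, respectively.

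**Partial and dual likelihoods.** The partial likelihood of Cox (1975) satisfies the second Bartlett identity, a property that Lindsay (1982) calls information unbiasedness. Mykland (1995) observed that the dual form of empirical likelihood (Owen, 1988) behaves as a likelihood. The optimization involved defines the numéraire of Long (1990); see Larsson et al. (2025) for its general theory. A two-factor likelihood factorization of this kind also underlies the results of Gill et al. (1997) on coarsening at random. These works supply examples. The converse statements below are, to our knowledge, new.

**Geometry.** Our main differential identity is modeled on the identity of Cartan (1938) for hypersurfaces with constant principal curvatures. Elliptic coordinates on the sphere are due to Jacobi and Neumann, and Kerov (1998) develops their probabilistic form. Kalnins and Miller (1986) classified the coordinates that separate the Hamilton–Jacobi equation on the sphere; see also Schöbel and Veselov (2015). Their list reappears in our case of simple eigenvalues. Our algebraic step is close in spirit to the theorem of Mirandola and Zémor (2015) on linear codes with small products. None of these classifications is used in the proofs.

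### 1.2 Organization

Section 2 defines the Stein operator and relates its spectrum to $R_n$. Section 3 states the factorization and classification theorems. Section 4 draws their statistical consequences, and Section 5 gives examples. The two theorems are proved in Appendices A and B.

## 2 Preliminaries

This section fixes the class of rules and introduces the optimization problem from which all solutions are built.

### 2.1 Notation

Let $\mathcal X$ carry a finite measure $\mathrm dx$. When $\mathcal X$ is finite, we use counting measure and put $m=|\mathcal X|\ge2$. Let $\mathcal P$ be the set of all probability densities $p$ with $\log p\in L^\infty$. Write

$$
\langle f,g\rangle_p=\mathrm E_p[fg],\qquad T_p=\{f\in L^\infty:\mathrm E_p[f]=0\}.
$$

For spaces of functions $V$ and $W$, the span of the pointwise products is denoted by $VW$. The density $p_0\in\mathcal P$ is an arbitrary base point.

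### 2.2 Scoring rules and Stein operators

A rule $S$ is *proper* if $\mathrm E_p[S(X,p')]\ge \mathrm E_p[S(X,p)]$ for all $p,p'\in\mathcal P$, and *strictly proper* if equality requires $p'=p$. It is *smooth* if $p\mapsto S(\cdot,p)\in L^\infty$ is infinitely Fréchet differentiable. We extend $S$ to unnormalized densities by $S(x,cp)=S(x,p)$ for $c>0$. Its Stein operator is

$$
\mathcal A_pf=\frac{\mathrm d}{\mathrm dt}S(\cdot,pe^{tf})\Big|_{t=0},\qquad f\in L^\infty .
$$

Clearly $\mathcal A_p1=0$, and propriety gives Stein's identity $\mathrm E_p[\mathcal A_pf]=0$. The entropy $H(p)=\int pS(\cdot,p)\,\mathrm dx$ is therefore differentiable with gradient $S(\cdot,p)$, and

$$
\mathrm d^2H_p[fp,gp]=\langle f,\mathcal A_pg\rangle_p .
$$

Since $H$ is concave, $\mathcal A_p$ is symmetric and nonpositive. Put $\mathcal E_p(f,g)=-\langle f,\mathcal A_pg\rangle_p$.

Nagai and Yano (2026) start from a linear operator $\mathcal L$ and a function $h(x,y)$ concave in $y$. With $y=\mathcal Lp/p$, their rule and its form are

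$$
S=h+\mathcal L^*h_y-\langle h_y,y\rangle,\qquad
\mathcal E_p(f,f)=-\mathrm E_p\langle h_{yy}\mathcal D_pf,\mathcal D_pf\rangle, \tag{3}
$$

where $\mathcal D_pf=(\mathcal L[fp]-f\mathcal Lp)/p$. Their Theorem 2 identifies their Stein operator with the derivative above. On a finite space, every smooth proper rule has the form (3): take $\mathcal Lf(x)=(f(v))_{v\in\mathcal X}$ and $h(x,y)=H(y)/m$.

**Definition 1 (Constant spectrum).** A smooth proper rule has *constant spectrum* if there are distinct numbers $\lambda_1,\dots,\lambda_r>0$ such that

$$
\mathcal A_p\prod_{i=1}^r(\mathcal A_p+\lambda_i)=0\quad\text{for all }p\in\mathcal P .
$$

Thus the spectrum is required to lie in one finite set. The next lemma gives the statistical meaning of this condition. The statistic (1) is defined once every point has been observed, an event whose probability tends to one.

**Lemma 1.** *Let $\mathcal X$ be finite, and let $\mu_1(p)\le\dots\le\mu_{m-1}(p)$ be the eigenvalues of $-\mathcal A_p$ on $T_p$. Then $R_n\rightsquigarrow\sum_j\mu_j(p)Z_j^2$ for independent standard normal variables $Z_j$. This law is independent of $p$ if and only if $S$ has constant spectrum.*

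*Proof.* We have $R_n=2n\{H(p)+\mathrm dH_p[\hat p_n-p]-H(\hat p_n)\}$. Hence $R_n=\mathcal E_p(\xi_n,\xi_n)+o_{\mathrm p}(1)$, where $\xi_n=\sqrt n(\hat p_n/p-1)$ converges to a standard normal vector in $T_p$. The Laplace transform $\prod_j(1+2s\mu_j)^{-1/2}$ of the limit determines the $\mu_j$. Finally, each $\mu_j$ is continuous on the connected set $\mathcal P$, so it is constant if it takes finitely many values. ∎

### 2.3 Numéraires

For a subspace $V\subset T_{p_0}$, let $\mathcal Q_V$ be the set of positive $q\in1+V$ with $\log q\in L^\infty$. The *numéraire* $q_V(p)$, or log-optimal portfolio, is the maximizer of $\mathrm E_p[\log q]$ over $\mathcal Q_V$. By strict concavity, $q\in\mathcal Q_V$ is the numéraire if and only if

$$
\mathrm E_p[g/q]=0\quad\text{for all }g\in V. \tag{4}
$$

When it exists for all $p$, the rule $-\log q_V(p)(x)$ is proper by definition.

On a finite space, $\mathcal Q_V$ is bounded, the objective tends to $-\infty$ at its boundary, and the Hessian is negative definite. Therefore $q_V(p)$ exists and is smooth in $p$.

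## 3 Main results

We first reduce the question to an algebraic condition at a single distribution. We then solve that condition.

### 3.1 Factorization of the likelihood

**Definition 2 (Splitting).** Subspaces $V_1,\dots,V_r\subset T_{p_0}$ form a *splitting* if

$$
V_iV_j\subset V_i+V_j\qquad(i\ne j).
$$

The splitting is *complete* if $V_1+\dots+V_r=T_{p_0}$.

The members of a splitting are orthogonal, since their products are centered. An orthogonal decomposition of $T_{p_0}$ is a splitting if and only if

$$
\mathrm E_{p_0}[fgu]=0\quad\text{whenever $f,g,u$ lie in three different members.} \tag{5}
$$

The following theorem shows that splittings describe all rules with constant spectrum. Appendix A contains the proof.

**Theorem 1.**

1. *Let $S$ be a smooth proper rule with constant spectrum, on any sample space. Then the spaces $V_i=\operatorname{Ker}(\mathcal A_{p_0}+\lambda_i)$ form a splitting, their numéraires exist for every $p\in\mathcal P$, and*
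$$
S(x,p)=S(x,p_0)-\sum_{i=1}^r\lambda_i\log q_{V_i}(p)(x). \tag{6}
$$

2. *Let $\mathcal X$ be finite. For every splitting and all weights $\lambda_i\ge0$, the rule $-\sum_i\lambda_i\log q_{V_i}(p)$ is smooth and proper and has constant spectrum. Its Stein operator equals $-\lambda_i$ on $V_i/q_{V_i}(p)$ and vanishes on the orthogonal complement of these spaces.*

3. *If $\mathcal X$ is finite and the splitting is complete, then $(q_1,\dots,q_r)\mapsto p_0q_1\cdots q_r$ is a diffeomorphism from $\prod_i\mathcal Q_{V_i}$ onto $\mathcal P$. Its inverse is $p\mapsto(q_{V_i}(p))_i$.*

In particular, a rule with constant spectrum is determined, up to a function of $x$, by its Stein operator at one distribution.

**Remark 1 (Connection to asymptotic efficiency).** In part 3, consider a model $p_\theta=p_0\prod_iq_{i,\theta_i}$ with $q_{i,\theta_i}\in\mathcal Q_{V_i}$ and variation independent parameters $\theta_i$. If all weights are positive, the empirical score and the likelihood are optimized factor by factor, and they give the same estimator. The Stein scores of Nagai and Yano (2026) are then the Fisher scores divided by the weights, in agreement with their efficiency criterion.

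### 3.2 Classification on finite sample spaces

There are two elementary sources of complete splittings.

**Numéraire rules.** Condition (5) is empty when there are only two members. Thus any $V\subset T_{p_0}$ and its orthogonal complement in $T_{p_0}$ form a splitting. By Theorem 1, the second factor is $p/(p_0q_V(p))$. Up to a function of $x$, the resulting rules are

$$
S(x,p)=-\lambda\log q_V(p)(x)-\lambda'\log\frac{p(x)}{q_V(p)(x)},\qquad\lambda,\lambda'\ge0. \tag{N}
$$

**Jacobi rules.** Let $a\colon\mathcal X\to\mathbb R$ be injective, with values $a_1<\dots<a_m$. The function $t\mapsto\mathrm E_p[1/(a-t)]$ has exactly $m-1$ zeros, one zero $t_j(p)$ in each interval $(a_j,a_{j+1})$. The identity

$$
\frac1{a-s}\cdot\frac1{a-t}=\frac1{s-t}\Big(\frac1{a-s}-\frac1{a-t}\Big)
$$

shows that the lines spanned by the functions $1/(a-t_j(p_0))$ form a complete splitting, which we call a *Jacobi splitting*. By (4), the numéraires are $(a-t_j(p))/(a-t_j(p_0))$. Up to a function of $x$, the resulting rules are

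$$
S(x,p)=-\sum_{j=1}^{m-1}\lambda_j\log|a(x)-t_j(p)|,\qquad\lambda_j\ge0. \tag{J}
$$

These rules can be combined by conditioning. A *tree* on $\mathcal X$ has root $\mathcal X$ and the singletons as leaves, and each internal node $B\subset\mathcal X$ is partitioned by its two or more children. For $x\in B$, let $x_B$ be the child of $B$ containing $x$. Let $p_B$ be the conditional law of $X_B$ given $X\in B$.

The next theorem says that nothing else occurs. It is proved in Appendix B.

**Theorem 2.** *Let $\mathcal X$ be finite. A smooth proper rule has constant spectrum if and only if*

$$
S(x,p)=c(x)+\sum_{B\ni x}S_B(x_B,p_B) \tag{7}
$$

*for some function $c$ and some tree. Here $B$ ranges over the internal nodes, and each $S_B$ is a rule of type (N) or (J) on the set of children of $B$. The eigenvalues of $-\mathcal A_p$ on $T_p$ are those of the node rules taken together.*

**Remark 2 (Comparison with Kalnins and Miller, 1986).** The map $p\mapsto\sqrt p$ sends $\mathcal P$ into a sphere, where the $t_j(p)$ become elliptic coordinates. When the eigenvalues are simple, the proof produces a tree with only Jacobi nodes. Such trees are the separation coordinates found by Kalnins and Miller. Multiple eigenvalues allow numéraire nodes that cannot be refined to any of these coordinate systems; see Section 5.3.

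## 4 Consequences for ratio statistics

In a parametric model, put

$$
J=\mathrm E_\theta[\nabla_\theta S\,\nabla_\theta S^\top],\qquad K=\mathrm E_\theta[\nabla^2_\theta S].
$$

When $K$ is nonsingular and the usual regularity conditions hold, the limiting weights of the model's ratio statistic are the eigenvalues of $JK^{-1}$ (Dawid et al., 2016). Wilks' theorem then holds exactly when the second Bartlett identity $J=K$ does. The first corollary finds the rules for which this identity is universal.

**Corollary 1.** *For a smooth proper rule on any sample space, the following are equivalent:*

1. *$J=K$ in every smooth model $\theta\mapsto p_\theta\in\mathcal P$;*
2. *$\mathcal A_p^2=-\mathcal A_p$ for all $p$;*
3. *$S(x,p)=S(x,p_0)-\log q_V(p)(x)$ for some subspace $V\subset T_{p_0}$ whose numéraire exists for all $p$;*
4. *$\mathrm E_p[\exp\{S(X,p)-S(X,p')\}]=1$ for all $p,p'\in\mathcal P$.*

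*Proof.* Take $p_\theta=p(1+\theta f)$ with $f\in T_p$. At $\theta=0$ we have $J=\langle f,\mathcal A_p^2f\rangle_p$. Differentiating $\mathrm E_\theta[\partial_\theta S]=0$ gives $K=-\langle f,\mathcal A_pf\rangle_p$. Thus statement 1 implies statement 2 by polarization.

Statement 2 implies statement 3 by Theorem 1. Statement 3 implies statement 4 by (4) with $g=q_V(p')-q_V(p)$. Finally, put $p=p_\theta$ and $p'=p_{\theta'}$ in statement 4. Differentiating twice in $\theta'$ at $\theta'=\theta$ gives statement 1. ∎

Statement 4 says that $-S$ is the log-likelihood of a genuine family of densities through $p$, up to a term free of $p'$. Hence the second Bartlett identity, when it holds in all models, implies the Bartlett identities of every order.

Irwin (1949) and Lancaster (1949) partitioned chi-squared statistics by successive conditioning. Together with Theorem 2, the next corollary gives all partitions of the likelihood ratio statistic that come from smooth proper rules.

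**Corollary 2.** *Let $\mathcal X$ be finite, and let $S_1,\dots,S_r$ be smooth proper rules whose sum is the log score. Their ratio statistics all have chi-squared limits at every $p$ if and only if $S_i=c_i(x)-\log q_{V_i}(p)$ for a complete splitting $(V_i)$. In that case the statistics are asymptotically independent, and the $i$th has $\dim V_i$ degrees of freedom.*

*Proof.* Suppose the limits are chi-squared. By Lemma 1, the negative Stein operator of each $S_i$ is an orthogonal projection. These projections sum to the identity on $T_p$, so their ranges are mutually orthogonal. Hence $\sum_i iS_i$ has constant spectrum, with these ranges as eigenspaces. By Theorem 1, the ranges at $p_0$ form a complete splitting. Applying the theorem to each $S_i$ gives its form.

The converse and the independence follow from part 2 of Theorem 1 and the expansion in the proof of Lemma 1. ∎

Discrete local rules avoid the normalizing constant because $S(x,p)$ involves the unnormalized density only near $x$ (Dawid et al., 2012). For strictly proper rules, this is incompatible with a distribution-free limit.

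**Corollary 3.** *Let $\mathcal X$ be finite and let $S$ be smooth and proper. Suppose that for some $x\ne y$, the value $S(x,p)$ at an unnormalized $p$ does not depend on $p(y)$. If $S$ has constant spectrum, then it is not strictly proper on $\mathcal P$.*

*Proof.* The assumption gives $\mathcal E_p(1_x,1_y)=0$, so $\mathcal E_p$ takes the same value on $1_x-1_y$ and on $1_x+1_y$. Choose $p(x)=p(y)=(1-\varepsilon)/2$, with $\varepsilon=0$ if $m=2$. The two functions have variances $1-\varepsilon$ and $\varepsilon(1-\varepsilon)$. Therefore $\mu_1(p)\le\varepsilon\mu_{m-1}(p)$, and a constant spectrum has $\mu_1=0$.

The eigenspaces in $T_{p_0}$ form a complete splitting by Theorem 1 and (5). Varying the factor of weight zero changes $p$ without changing $S$. ∎

For the flip and marginalization operators of Nagai and Yano (2026) on $\{\pm1\}^k$, the value $S(x,p)$ involves only points within Hamming distance two of $x$. When $k\ge3$, no choice of $h$ therefore makes the rule both strictly proper on $\mathcal P$ and asymptotically distribution-free.

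## 5 Examples

The first three examples concern the ingredients of Theorem 2. The last is a continuous counterpart of the Jacobi rules.

### 5.1 Conditioning and partial likelihood

Take every node rule in (7) to be a multiple of the log score. Then

$$
S(x,p)=-\sum_{B\ni x}\lambda_B\log p_B(x_B).
$$

Weights in $\{0,1\}$ give the partial likelihoods of Cox (1975).

### 5.2 Elliptic coordinates

Let $\mathcal X=\{-1,0,1\}$, $a(x)=x$ and $\delta=p(1)-p(-1)$. The $t_j(p)$ solve $t^2+\delta t-p(0)=0$. Rule (J) is then rule (2), with

$$
u=\tfrac12\big(\sqrt{\delta^2+4p(0)}+\delta\big),\qquad v=u-\delta .
$$

By Corollary 1, the rule $-\log|x+u|$ satisfies all Bartlett identities in every model. It is not a partial likelihood, because $u$ is not a rational function of $p$.

For $m\ge4$, a Jacobi rule with distinct weights is not of type (N), since it has at least three eigenvalues on $T_p$. Nor does it arise from a tree with several internal nodes. Such a tree gives an eigenfunction that vanishes outside a proper subset (Appendix B.1), whereas $1/(a-t_j)$ vanishes nowhere. Thus type (J) is needed in Theorem 2.

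### 5.3 Moment constraints and empirical likelihood

Let $\mathcal X\subset\mathbb R^2$ be the vertices of a regular pentagon centered at the origin. Let $p_0$ be uniform and let $V$ consist of the linear functions. At $p=p_0$, the ratio statistic of $-\log q_V$ is the empirical likelihood ratio statistic for a zero mean.

Suppose this rule came from a tree of Jacobi rules. Giving distinct values to all the weights and applying Theorem 1 would show that $V$ is the sum of two lines of a splitting. Then $V$ would have a basis $f_1,f_2$ with $f_1f_2\in V$, so the five vertices would lie on a conic through the origin. The only conic through them is their circumcircle. Thus type (N) is also needed.

### 5.4 Conjugation operator and a continuous spectrum

Let $\mathcal X$ be the unit circle with normalized Lebesgue measure, and consider infinitely differentiable positive densities. Let $\mathcal Lf=\tilde f$ be the conjugate function, so that $\mathcal L^*=-\mathcal L$. For a smooth weight $w>0$, choose

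$$
h(x,y)=-w(x)\{y\arctan y-\tfrac12\log(1+y^2)\}.
$$

Since $h_{yy}=-w/(1+y^2)<0$, formula (3) gives the proper rule

$$
S(\cdot,p)=\tfrac12w\log(1+y^2)+\mathcal L[w\arctan y],\qquad y=\tilde p/p .
$$

The phase $\arctan y$ plays the role of the interlacing zeros $t_j$, as in the Markov–Krein correspondence (Kerov, 1998). This rule lies outside Theorem 1, but its spectrum is still independent of $p$.

**Proposition 1.** *For every $p$, the operator $-\mathcal A_p$ extends to a bounded self-adjoint operator on the centered functions in $L^2(p)$, with spectrum $[\min w,\max w]$.*

*Proof.* The function $F=p+i\tilde p$ extends holomorphically to the disc with positive real part. For smooth centered $f$, the function $G=fp+i\mathcal L[fp]$ extends holomorphically with $G(0)=0$. Write $G/F=\alpha+i\psi$ on the circle. Multiplication by $F$ is invertible, so $f\mapsto\psi$ is a bijection onto the smooth functions with $\int\psi\,\mathrm dx=0$.

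We have $\psi=p^2\mathcal D_pf/|F|^2$ and $fp=p\alpha-\tilde p\psi$. With $\rho=|F|^2/p$, these identities and (3) give

$$
\mathcal E_p(f,f)=\int w\psi^2\rho\,\mathrm dx,\qquad f^2p=\psi^2\rho+\operatorname{Re}(G^2/F).
$$

The last term integrates to zero by the mean value property. Thus $-\mathcal A_p$ is unitarily equivalent to multiplication by $w$ on $L^2(\rho)$, compressed to $\{\psi:\int\psi\,\mathrm dx=0\}$. Its spectrum lies in $[\min w,\max w]$. Functions $\psi$ of integral zero supported on shrinking arcs are approximate eigenfunctions for every value of $w$. ∎

## 6 Conclusion

A constant finite Stein spectrum forces a factorization of the likelihood. On finite sample spaces, every such factorization is built from numéraires, elliptic coordinates and conditioning. This identifies all smooth proper rules with an asymptotically distribution-free ratio statistic.

On infinite sample spaces, we have proved the necessary form (6) and the characterization in Corollary 1, but not a full classification. Our smoothness assumption excludes differential rules such as score matching. Proposition 1 shows that further examples appear when an infinite spectrum is allowed.

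## Appendix A Auxiliary lemmas and proof of Theorem 1

### A.1 First-order identities

Assume that $S$ has constant spectrum. We use $\ell=\log p\in L^\infty$ as a coordinate, without normalizing $p$. Let $N$, $\beta$ and $\gamma$ be the first three derivatives of $\ell\mapsto-S(\cdot,e^\ell)$. Thus $N=-\mathcal A_p$, while $\beta$ and $\gamma$ are symmetric multilinear maps into $L^\infty$. Write $\langle f,g\rangle=\int fg\,e^\ell\,\mathrm dx$. The symbol $\partial_u$ denotes differentiation in the direction $u$, with test functions held fixed.

Order the eigenvalues as $0=\lambda_0<\lambda_1<\dots<\lambda_r$. The spectral projection $P_j$ is a fixed polynomial in $N$, so it is smooth in $\ell$. Denote its range by $U_j$, and put $f_j=P_jf$. Note that $1\in U_0$.

Differentiating $\langle Nf,g\rangle=\langle f,Ng\rangle$ in the direction $u$ shows that

$$
\tau(u,f,g):=\langle\beta(u,f),g\rangle-\langle uf,Ng\rangle \tag{A1}
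$$

is symmetric in $f$ and $g$. It is also symmetric in $u$ and $f$, and hence totally symmetric.

Differentiating $P_j^2=P_j$ gives $P_j(\partial_uP_j)P_j=0$. Differentiating $(N-\lambda_j)P_j=0$ then gives, for $g\in U_j$,

$$
P_j\beta(u,g)=0,\qquad(\partial_uP_j)g=\sum_{k\ne j}\frac{P_k\beta(u,g)}{\lambda_j-\lambda_k}. \tag{A2}
$$

If $f,g\in U_j$, then $\tau(f,g,u)=\tau(u,f,g)=-\lambda_j\langle fg,u\rangle$ for every $u$. By (A1),

$$
\beta(f,g)=(N-\lambda_j)(fg)\qquad(f,g\in U_j). \tag{A3}
$$

### A.2 An identity of Cartan type

**Lemma 2.** *Let $f\in U_i$ and $g\in U_j$ with $i\ne j$, and put $w=\beta(f,g)$. Then $w_i=w_j=0$ and*

$$
\sum_{k\ne i,j}\frac{\|w_k\|^2}{(\lambda_i-\lambda_k)(\lambda_j-\lambda_k)}=0. \tag{A4}
$$

*Proof.* The first claim follows from (A2). Differentiate $(N-\lambda_j)P_j=0$ twice in the direction $f$, apply the result to $g$, and pair with $g$. This gives

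$$
\langle\gamma(f,f,g),g\rangle=-2\langle\beta(f,(\partial_fP_j)g),g\rangle
=-2\sum_{k\ne i,j}\frac{\langle\beta(f,w_k),g\rangle}{\lambda_j-\lambda_k}.
$$

By the symmetry of $\tau$,

$$
\langle\beta(f,w_k),g\rangle=\|w_k\|^2+(\lambda_j-\lambda_k)\langle fg,w_k\rangle .
$$

Therefore

$$
\langle\gamma(f,f,g),g\rangle=-2\sum_{k\ne i,j}\frac{\|w_k\|^2}{\lambda_j-\lambda_k}-2\langle fg,w\rangle. \tag{A5}
$$

Next apply $\partial_f\partial_g$ to $\langle Nf,g\rangle=\langle f,Ng\rangle$. The left side becomes

$$
\lambda_i\langle f^2,g^2\rangle+\langle fg,w\rangle+\langle\beta(f,f),g^2\rangle+\langle\gamma(f,f,g),g\rangle .
$$

By (A3), the first three terms sum to $\langle N(f^2),g^2\rangle+\langle fg,w\rangle$, which is unchanged when $f$ and $g$ are exchanged. Hence

$$
\langle\gamma(f,f,g),g\rangle=\langle\gamma(g,g,f),f\rangle .
$$

Subtracting from (A5) its version with $f$ and $g$ exchanged, and dividing by $2(\lambda_j-\lambda_i)$, yields (A4). ∎

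**Lemma 3.** *If $i\ne j$, then $\beta(U_i,U_j)=0$ and $U_iU_j\subset U_i+U_j$.*

*Proof.* Take $f\in U_i$, $g\in U_j$ and $u\in U_k$ with distinct indices. Suppose first that $\beta(f,u)=\beta(g,u)=0$. Then (A1) gives

$$
-\lambda_j\langle fg,u\rangle=\tau(f,u,g)=\tau(g,u,f)=-\lambda_i\langle fg,u\rangle .
$$

Thus $\langle fg,u\rangle$ and $\tau(f,g,u)$ vanish, and so

$$
\langle fg,u\rangle=\langle\beta(f,g),u\rangle=0. \tag{A6}
$$

We prove $\beta(U_i,U_j)=0$ by induction on $j-i>0$. For $i<k<j$, the induction hypothesis and (A6) give $w_k=0$. All remaining denominators in (A4) are positive, so $w=0$. When $j-i=1$ there is no intermediate index, which starts the induction.

Now (A6) holds for all distinct indices, and this proves the product relation. ∎

### A.3 Proof of part 1

By Lemma 3, the spaces $V_i=U_i(\ell_0)$ for $i\ge1$ form a splitting, where $\ell_0=\log p_0$. They are centered because they are orthogonal to $1\in U_0$.

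Put $f\star g=\sum_{k=0}^rf_kg_k$. For $g\in U_k$, Lemma 3 and (A3) give $\beta(f,g)=(N-\lambda_k)(f_kg)$. By (A2),

$$
(\partial_fP_k)g=-(I-P_k)(f_kg).
$$

For $j\ne k$, differentiating $P_jP_k=0$ then gives $(\partial_fP_j)g=P_j(f_kg)$. Summing over the components of a general $g$, we obtain

$$
(\partial_fP_j)g=P_j(f\star g)-f_jg_j. \tag{A7}
$$

This expression is symmetric in $f$ and $g$. By the Poincaré lemma on $L^\infty$, there is a smooth map $\phi_j$ with $\mathrm d\phi_j=P_j$ and $\phi_j(\ell_0)=0$. Since $N=\sum_j\lambda_jP_j$,

$$
S(\cdot,e^\ell)=S(\cdot,p_0)-\sum_{j=1}^r\lambda_j\phi_j(\ell).
$$

It remains to identify $q_j=e^{\phi_j}$ for $j\ge1$. We have $\mathrm dq_j[g]=q_jg_j$, and (A7) gives

$$
\mathrm d^2q_j[f,g]=\mathrm dq_j[f\star g].
$$

Along the line $\ell_0+tf$, the operator $\mathrm dq_j$ therefore solves $Y'(t)=Y(t)C(t)$, where $C(t)g=f\star g$ is a continuous family of bounded operators. Any solution equals $Y(0)$ times an invertible operator, so its range is constant. Hence

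$$
q_j(\ell)\,U_j(\ell)=V_j\quad\text{for all }\ell .
$$

The derivative of $q_j$ thus takes values in the closed subspace $V_j$, which gives $q_j\in\mathcal Q_{V_j}$. For $g\in V_j$, the function $g/q_j$ lies in $U_j(\ell)$ and is therefore centered under $p$. By (4), $q_j=q_{V_j}(p)$. ∎

### A.4 Proof of parts 2 and 3

A splitting can be completed by adding the orthogonal complement of its members in $T_{p_0}$, with weight zero. Condition (5) still holds: among three different members, two belong to the original splitting, and their product is orthogonal to the third. We may therefore assume completeness.

By induction, a nonempty product of functions from distinct members lies in the sum of those members, and so is centered. Consequently $\Pi(q_1,\dots,q_r)=p_0\prod_iq_i$ belongs to $\mathcal P$. For $p=\Pi(q_1,\dots,q_r)$ and $g\in V_i$, the same fact gives

$$
\mathrm E_p[g/q_i]=\mathrm E_{p_0}\Big[g\prod_{j\ne i}q_j\Big]=0 .
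$$

By (4), the smooth map $\Psi(p)=(q_{V_i}(p))_i$ is a left inverse of $\Pi$. The two manifolds have equal dimension, so $\Pi$ has open image. The image equals $\{p:\Pi\Psi(p)=p\}$, so it is also closed in $\mathcal P$. Connectedness proves part 3.

The rule in part 2 is a nonnegative combination of smooth proper rules. Moving $q_i$ in a direction $g\in V_i$ changes $\log p$ at rate $g/q_i$ and changes the score at rate $-\lambda_ig/q_i$. Hence $\mathcal A_p=-\lambda_i$ on $V_i/q_i$. These spaces form a direct sum decomposition of $T_p$ by part 3. They are orthogonal, as one sees by choosing distinct weights and using the symmetry of $\mathcal A_p$. This proves part 2. ∎

## Appendix B Auxiliary lemmas and proof of Theorem 2

Throughout, $\mathcal X$ is finite, $T=T_{p_0}$, and inner products are taken under $p_0$. Fix a complete splitting $(V_i)$. Call a subspace *graded* if the orthogonal projection onto each member leaves it invariant.

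For $B\subset\mathcal X$, let $T_B$ consist of the centered functions that vanish outside $B$. Its orthogonal complement $T\ominus T_B$ consists of the centered functions that are constant on $B$. One of these two spaces is graded if and only if the other is. Call $B$ a *block* if $2\le|B|<m$ and $T_B$ is graded.

### B.1 Conditioning on a block

Suppose $2\le|B|<m$. Let $\mathcal X/B$ be the set obtained by merging $B$ into one point, and write $[x]$ for the image of $x$. Let $p'$ be the law of $[X]$, and let $p''$ be the conditional law on $B$. The *chain* of a rule $S'$ on $\mathcal X/B$ and a rule $S''$ on $B$ is

$$
S(x,p)=S'([x],p')+1_B(x)S''(x,p'').
$$

The rules (7) are exactly those obtained from types (N) and (J) by repeated chaining and the addition of a function of $x$.

**Lemma 4.** *A chain of smooth proper rules is smooth and proper, and its Stein operator on $T_p$ is the direct sum of the two Stein operators. If $B$ is a block of a complete splitting, then each rule $-\sum_i\lambda_i\log q_{V_i}$ is a chain of two rules defined by complete splittings.*

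*Proof.* The expected score of the chain is $\mathrm E_{p'}[S']+p(B)\mathrm E_{p''}[S'']$, which gives propriety. A perturbation of $\log p$ that is constant on $B$ changes only $p'$. A centered perturbation supported in $B$ changes only $p''$, to first order. This gives the direct sum.

If $B$ is a block, write $V_i=V_i'\oplus V_i''$ with $V_i'\subset T\ominus T_B$ and $V_i''\subset T_B$. By (5), these spaces form complete splittings on $\mathcal X/B$ and on $B$. Let $q_i'$ and $q_i''$ be their numéraires at $p'$ and $p''$, and extend $q_i''$ by $1$ outside $B$. Then

$$
q_i'q_i''=q_i'+q_i'(B)(q_i''-1)\in\mathcal Q_{V_i},\qquad p_0\prod_iq_i'q_i''=p .
$$

Part 3 of Theorem 1 gives $q_{V_i}(p)=q_i'q_i''$. Taking logarithms proves the claim. ∎

### B.2 Splittings without a block

**Lemma 5.** *A complete splitting without a block either has at most two nonzero members, or has all its members equal to sums of lines from one Jacobi splitting.*

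*Proof.* Replace the splitting by a complete splitting that refines it and has as many nonzero members as possible, and discard zero members. A block of the refinement is a block of the original. It therefore suffices to treat the refinement.

*Case 1: some member is a line, say $V_1=\mathbb Rf$.* Put $W=T\ominus V_1$, and let $M$ be multiplication by $f$ compressed to $W$. Since $fV_j\subset\mathbb Rf+V_j$, the symmetric operator $M$ preserves every $V_j$ with $j\ge2$. Hence each space

$$
W_c=\operatorname{Ker}(M-c)=\{g\in W:(f-c)g\in\mathbb Rf\}
$$

is graded.

For $B=\{f\ne0\}$, we have $W_0=T\ominus T_B$. Since $|B|\ge2$ and there is no block, $B=\mathcal X$ and $W_0=0$.

Now let $c$ be a value of $f$, and put $B=\{f=c\}\ne\mathcal X$. Evaluating $(f-c)g=bf$ on $B$ gives $b=0$, so $W_c=T_B$. The absence of blocks forces $|B|=1$ and $W_c=0$.

Thus $a=1/f$ is well defined and injective, and no eigenvalue of $M$ is zero or a value of $f$. An eigenvector with eigenvalue $c$ is a multiple of $f/(f-c)$, and hence of $1/(a-1/c)$. Also $f=1/a$. Every member is therefore spanned by centered functions of the form $1/(a-t)$. These are the lines of the Jacobi splitting of $a$.

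*Case 2: every member has dimension at least two.* Let $M^k_f$ be multiplication by $f$ compressed to $V_k$. The space $V_k$ is irreducible under the operators $M_f^k$ with $f\in V_i$, $i\ne k$. Otherwise an invariant subspace and its orthogonal complement would give a finer splitting, by (5).

We use two identities. First, let $f\in V_i$, $g\in V_j$ and $u\in V_k$ with distinct indices. The difference $gu-M_g^ku$ lies in $V_j$, so its product with $f$ is orthogonal to $V_k$. Hence

$$
M_f^kM_g^k=M_{fg}^k=M_g^kM_f^k. \tag{B1}
$$

Second, let $f,f'\in V_k$ and $g,g'\in V_j$ with $j\ne k$. Substituting $fg=M_g^kf+M_f^jg$ and its analogues into $\langle fg,f'g'\rangle=\langle fg',f'g\rangle$ gives

$$
\langle[M_{g'}^k,M_g^k]f,f'\rangle+\langle[M_{f'}^j,M_f^j]g,g'\rangle=0. \tag{B2}
$$

Commuting symmetric operators have a common eigenvector, so the operators acting on $V_1$ cannot all commute. By (B1), some noncommuting pair comes from a single member, say $V_2$. By (B2), the action of $V_1$ on $V_2$ is also noncommutative. Put

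$$
U=V_1\oplus V_2,\qquad W=T\ominus U .
$$

We show in three steps that $W=0$.

*Step 1: $W$ acts on $U$ by scalars.* Abbreviate $M^1$ to $M$. For $g\in V_2$ and $w\in W$, write $gw=g'+w'$ with $g'=M_w^2g\in V_2$ and $w'\in W$. By (B1),

$$
M_gM_w=M_{g'}+M_{w'}. \tag{B3}
$$

Take the commutator first with $M_{g_1}$ for $g_1\in V_2$, and then with $M_{w_1}$ for $w_1\in W$. Operators from $V_2$ commute with those from $W$, so

$$
[M_{g_1},M_g]\,[M_{w_1},M_w]=0 .
$$

Let $Z$ be the smallest subspace that contains the ranges of all $[M_{w_1},M_w]$ and is invariant under all $M_w$. It is invariant under every $M_g$ as well, and every $[M_{g_1},M_g]$ annihilates it. Some such commutator is nonzero, so irreducibility gives $Z=0$.

Each $M_w$ therefore commutes with the whole irreducible family. Being symmetric, it is a scalar $\chi_1(w)$. In the same way, $M_w^2$ is a scalar $\chi_2(w)$. Now (B3) says that $\{\chi_1(w)-\chi_2(w)\}M_g$ is a scalar. Choosing a nonscalar $M_g$ gives $\chi_1=\chi_2=:\chi$.

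*Step 2: $U$ extends to an algebra by adding one function.* Extend $\chi$ linearly to $U^\perp=W\oplus\mathbb R1$ by $\chi(1)=1$, and let $e\in U^\perp$ represent it. Step 1 and (5) give $\langle uu',w\rangle=\chi(w)\langle u,u'\rangle$ for $u,u'\in U$ and $w\in U^\perp$. Equivalently,

$$
uu'-\langle u,u'\rangle e\in U. \tag{B4}
$$

Let $\mathcal B=U\oplus\mathbb Re$, so that $UU\subset\mathcal B$. Given $u\in U$, choose a unit vector $v\in U$ orthogonal to $u$. By (B4), $vu\in U$ and $v^2=e+u_0$ with $u_0\in U$. Hence

$$
eu=v(vu)-u_0u\in\mathcal B .
$$

Thus $U\mathcal B\subset\mathcal B$, and also $e^2=v(ve)-u_0e\in\mathcal B$.

So $\mathcal B$ is closed under pointwise products. It is therefore spanned by the indicators of disjoint nonempty sets $B_1,\dots,B_s$, with $s=\dim U+1\ge5$. Since $\mathrm E_{p_0}[e]=1$, the space $U$ consists of the centered elements of $\mathcal B$.

*Step 3: a nonzero $W$ would give a block.* With $B=\bigcup_lB_l$, we have

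$$
W=T_{B_1}\oplus\dots\oplus T_{B_s}\oplus(T\ominus T_B).
$$

For $u\in U$, multiplication by $u$ compressed to $W$ acts on these summands by the scalars $u(B_1),\dots,u(B_s),0$. These linear functionals of $u$ are pairwise different, so the summands are joint eigenspaces. The compressed operators preserve each $V_j$ with $j\ge3$, because $uV_j\subset U+V_j$. Every summand is therefore graded.

If $W\ne0$, then either some $B_l$ has at least two points or $B\ne\mathcal X$. Either case gives a block. Hence $W=0$, and the splitting has two members. ∎

### B.3 Proof of Theorem 2

Rules of types (N) and (J) have constant spectrum by Theorem 1. Lemma 4 then shows that every rule (7) has constant spectrum, with the stated eigenvalues.

Conversely, by Theorem 1 and Appendix A.4, a rule with constant spectrum has the form $c(x)-\sum_i\lambda_i\log q_{V_i}$ for a complete splitting and nonnegative weights. We use induction on $m$. If the splitting has a block, Lemma 4 writes the rule as a chain of two such rules on smaller sets, and the induction hypothesis applies.

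If there is no block, apply Lemma 5. A splitting with at most two nonzero members gives a rule of type (N). Otherwise each $V_i$ is a sum of Jacobi lines. The product of the numéraires of those lines lies in $\mathcal Q_{V_i}$, and these products multiply to $p/p_0$. By part 3 of Theorem 1, they are the numéraires $q_{V_i}(p)$. The rule is then of type (J), with the weight $\lambda_i$ repeated on the lines in $V_i$. ∎
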